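# Optimal ε-equilibrium certificates for the data-driven extragradient method in monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We certify the output of the extragradient (EG) method when it is run on the sample average of a stochastic game built from $s$ fixed samples. The certificate is computable, distribution-free and dimension-free. It allows hard coupling constraints and needs neither strong monotonicity nor cocoercivity. With a step-size warm-up, its radius is of order $s^{-1/3}$ in monotone games, and $\min\{s^{-1/3},\,s^{-1/2}+Q/s\}$ in games with condition number $Q$. At fixed confidence, these rates are optimal up to constants among all step-size and stopping rules in the classical step-size range, including data-dependent ones. No constant step-size attains the rate $s^{-1/3}$.

*Keywords:* Data-driven methods; Stochastic Nash games; Extragradient method; Algorithmic stability

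## 1. Introduction

Stochastic generalized Nash equilibrium problems (SGNEPs) describe selfish agents that share resources under uncertainty. Most methods for computing an equilibrium (SGNE) draw new samples at every iteration. If only a fixed record of data exists, one can run a deterministic method on the sample average game. The question is then how good its output is for the true game.

Fabiani and Franci (2026a, Th. 1) address this question for the EG method of Korpelevich (1976), following their work on forward-backward schemes (Fabiani & Franci, 2026b). They require strong monotonicity and a contraction condition, and their radius does not vanish with the sample size in general (see Remark 1). Martin et al. (2026) identified this drawback of surrogate losses and obtained consistent certificates for Davis–Yin splitting. Their oracle must be cocoercive, which excludes even bilinear zero-sum games.

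For merely monotone games, the obstacle is that the EG map need not be nonexpansive (Gorbunov et al., 2022). Boob and Guzmán (2024) and Zhang et al. (2023) bound the distance between two EG runs, but their error terms accumulate with the number of iterations, even if both runs use the same operator.

We show that the total expansion of projected EG is at most a constant times the step-size times the initial residuals, whatever the horizon. Hence the step-size can be increased safely as the residual falls. Building on this, we obtain:

1. a certificate for monotone games with hard constraints (Theorem 1), whose radius at fixed confidence is of order
$$\varepsilon^\star:=\min\left\{\Big(\frac{G^2M}{s}\Big)^{1/3},\ \frac{M}{\sqrt s}+\frac{QM}{s}\right\},\tag{1}$$
where $M$ measures the noise, $G\ge M$ the initial error, and $Q\in[1,\infty]$ is the condition number;
2. a matching lower bound for all step-size and stopping rules in the classical range (Theorem 2);
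3. a proof that constant step-sizes are polynomially worse (Theorem 3).

**Table 1.** Residual certificates for methods that reuse one dataset. Rates are at fixed confidence.

| | EG (Fabiani & Franci, 2026a) | Davis–Yin (Martin et al., 2026) | EG (this paper) |
|---|---|---|---|
| Oracle | strongly monotone | cocoercive | monotone |
| Constraints | barrier | resolvents | projection |
| Radius | need not vanish | vanishes | $\min\{s^{-1/3},s^{-1/2}+Q/s\}$, optimal for EG |

### 1.1. Stability and concentration tools

Let $\mathcal D_s=\{\xi^{(r)}\}_{r=1}^s$, $s\ge2$, be iid samples from an unknown distribution $\mathbb P$ on $\Xi$. Two datasets are *neighbours* if they differ in one sample. Given $M>0$ and $\delta\in(0,1)$, set
$$L:=\ln(8/\delta),\qquad b:=6M\sqrt{L/s},\qquad \Lambda:=\min\{12L\lceil\log_2s\rceil,\ 6/\sqrt\delta\}.$$

The next lemma combines the second-moment argument of Feldman and Vondrák (2018) with the dyadic argument of Bousquet et al. (2020). Vector-valued versions appear in Fan and Lei (2024), and Nguyen-Cung and Nguyen (2026) remove the factor $\log s$ from such bounds. We include a proof to fix the constants.

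**Lemma 1.** *Let $\Phi:\mathcal X\times\Xi\to\mathbb R^n$ be measurable and $2\kappa$-Lipschitz in $x$, with $\|\Phi\|\le2M$ and $\mathbb E\,\Phi(x,\xi)=0$. Let $\hat\Phi(x):=\frac1s\sum_r\Phi(x,\xi^{(r)})$.*

*(i) For fixed $x$, $\|\hat\Phi(x)\|\le b$ with probability at least $1-\delta/8$.*

*(ii) Let $A:\Xi^s\to\mathcal X$ be measurable, with $\kappa\|A(\mathcal D_s)-A(\mathcal D_s')\|\le\beta$ for all neighbours. Then $\|\hat\Phi(A(\mathcal D_s))\|\le b+\Lambda\beta$ with probability at least $1-5\delta/8$.*

*Proof.* For $p\ge2$, martingale differences in $\mathbb R^n$ satisfy
$$\Big\|\sum_i d_i\Big\|_{L^p}^2\le(p-1)\sum_i\|d_i\|_{L^p}^2.\tag{2}$$
This is the 2-smoothness of $L^p$ (cf. Pinelis, 1994): if $\mathbb E[Y|X]=0$, then $t\mapsto\|X+tY\|_{L^p}^2$ has zero derivative at $0$ and second derivative at most $2(p-1)\|Y\|_{L^p}^2$. Part (i) follows from (2) and Markov's inequality with $p=L$.

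For (ii), let $\mathcal D_s^r$ have $\xi^{(r)}$ replaced by an independent copy $\xi'$, and set $Z_r:=\mathbb E_{\xi'}\Phi(A(\mathcal D_s^r),\xi^{(r)})$. Then $\hat\Phi(A(\mathcal D_s))$ is within $2\beta$ of $\frac1s\sum_rZ_r$. As in (i), the average of the vectors $\mathbb E[Z_r|\xi^{(r)}]$ has norm at most $b$ with probability at least $1-\delta/8$.

It remains to bound $W:=\frac1s\sum_rW_r$, where $W_r:=Z_r-\mathbb E[Z_r|\xi^{(r)}]$. Let $\mathbb E_r$ integrate over $\xi^{(r)}$. Then $\mathbb E_rW_r=0$, and replacing any other sample changes $W_r$ by at most $2\beta$. Hence $\mathbb E\|W_r\|^2\le4s\beta^2$ and, for $j\ne r$,
$$\mathbb E\langle W_r,W_j\rangle=\mathbb E\langle W_r-\mathbb E_jW_r,\,W_j-\mathbb E_rW_j\rangle\le4\beta^2.$$
So $\mathbb E\|W\|^2\le8\beta^2$, and $\|W\|\le4\beta/\sqrt\delta$ with probability at least $1-\delta/2$.

Next, pad the sum with zeros to $2^J$ terms, $J=\lceil\log_2s\rceil$. Let $W_r^l$ be the conditional expectation of $W_r$ given $\xi^{(r)}$ and the samples outside the dyadic block of size $2^l$ containing $r$. Thus $W_r^0=W_r$ and $W_r^J=0$. By (2), $\|W_r^l-W_r^{l+1}\|_{L^p}\le2\beta\sqrt{p2^l}$.

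Within a block of size $2^l$, these differences are independent and centred given the outside samples. By (2) again, their sum has $L^p$ norm at most $2p\beta2^l$. Summing over blocks and levels gives $\|W\|_{L^p}\le4pJ\beta$, so $\|W\|\le4eLJ\beta$ with probability at least $1-\delta/8$. The smaller of the two bounds yields the claim. □

### 1.2. Notation and operator-theoretic conventions

Norms are Euclidean, and $r_+:=\max\{r,0\}$. For a closed convex set $\mathcal X$, $\Pi_{\mathcal X}$ is the projection and $N_{\mathcal X}$ the normal cone. A map $F$ is $\mu$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$. We allow $\mu=0$, which is plain monotonicity. The *residual* of $F$ at $x\in\mathcal X$ is
$$\operatorname{res}_F(x):=\min\{\|F(x)+\nu\|:\nu\in N_{\mathcal X}(x)\}.$$
It satisfies $|\operatorname{res}_F(x)-\operatorname{res}_{F'}(x)|\le\|F(x)-F'(x)\|$.

## 2. Problem formulation

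### 2.1. Monotone stochastic games with shared constraints

Each of $N$ agents minimizes a cost $\mathbb J_i(x)=\mathbb E[f_i(x_i,x_{-i},\xi)]$ that is convex and differentiable in $x_i$. The collective strategy must lie in a nonempty closed convex set $\mathcal X\subseteq\mathbb R^n$. The pseudogradient $\mathbb B:=\operatorname{col}((\nabla_{x_i}\mathbb J_i)_i)$ is accessible through a measurable oracle with $\mathbb E\,O(x,\xi)=\mathbb B(x)$.

**Standing Assumption 1.** *Each $O(\cdot,\xi)$ is $\kappa$-Lipschitz and $\mu$-strongly monotone on $\mathbb R^n$, with $\mu\ge0$. Moreover, $\|O(x,\xi)-O(x,\xi')\|\le2M$ for all $x\in\mathcal X$ and $\xi,\xi'\in\Xi$.*

**Standing Assumption 2.** *There is a variational SGNE $x^\star$, i.e., $\operatorname{res}_{\mathbb B}(x^\star)=0$. The initial point $x^0\in\mathcal X$ satisfies $\operatorname{res}_{\mathbb B}(x^0)+2\kappa\|x^0-x^\star\|\le G$, where $G\ge M$.*

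We write $Q:=\kappa/\mu\in[1,\infty]$. If $\mathcal X$ is compact and $\|O\|\le M$ on it, one may take $G=M+2\kappa\operatorname{diam}\mathcal X$.

### 2.2. Certification from a fixed dataset

Only $\hat B_s(x):=\frac1s\sum_rO(x,\xi^{(r)})$ is available. We wish to certify membership of
$$\mathrm{SGNE}_\varepsilon:=\{x\in\mathcal X:\operatorname{res}_{\mathbb B}(x)\le\varepsilon\}.$$
At interior points, this is the condition $\|\mathbb B(x)\|\le\varepsilon$ of Fabiani and Franci (2026a). By convexity, a feasible deviation from $x\in\mathrm{SGNE}_\varepsilon$ to $y_i$ saves agent $i$ at most $\varepsilon\|y_i-x_i\|$. If $\mu>0$, then also $\|x-x^\star\|\le\varepsilon/\mu$.

**Remark 1.** Theorem 1 of Fabiani and Franci (2026a) assumes $(1+\gamma\kappa)\rho+\gamma\kappa<1$, with $\rho^2=1-2\gamma\mu+\gamma^2\kappa^2$. Since $\mu\le\kappa$, we have $\rho\ge|1-\gamma\kappa|$, so no $\gamma>0$ meets this condition. Its radius also contains the average of $\|x-\gamma O(x,\xi^{(r)})\|$, which is at least $\|x\|$ at a zero of $\hat B_s$. We use neither ingredient. We also replace the logarithmic barrier, whose gradient is not Lipschitz, by a projection.

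## 3. Certifying the EG method without contraction

We first bound the expansion of the EG iteration, and then use the bound to design the step-sizes.

### 3.1. The extragradient method and its total expansion

Given an operator $F$, EG performs
$$y^k=\Pi_{\mathcal X}(x^k-\gamma_kF(x^k)),\qquad x^{k+1}=\Pi_{\mathcal X}(x^k-\gamma_kF(y^k)).\tag{3}$$
With $F=\hat B_s$, $\mathcal X=\mathbb R^n$ and constant $\gamma_k$, this is the scheme of Fabiani and Franci (2026a).

Throughout Section 3, $F$ is $\kappa$-Lipschitz and $\mu$-strongly monotone on $\mathbb R^n$, and $0<\gamma_k\le1/(2\kappa)$. There are normals $n_k\in N_{\mathcal X}(y^k)$ and $\nu_{k+1}\in N_{\mathcal X}(x^{k+1})$ such that
$$g_k:=x^k-y^k=\gamma_kF(x^k)+n_k,\qquad j_k:=x^k-x^{k+1}=\gamma_kF(y^k)+\nu_{k+1}.$$
Let $w_k:=y^k-x^{k+1}=j_k-g_k$. We define the *defect* $E_k$ of step $k$ by
$$\Gamma_k:=-\langle\nu_{k+1},w_k\rangle\ge0,\qquad E_k:=2\Gamma_k+2\|w_k\|^2.$$
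The monotonicity of the residual in part (i) below is due to Cai et al. (2022). Part (ii) is the key new estimate.

**Lemma 2.** *(i) For every $k$, $\operatorname{res}_F(x^{k+1})\le\operatorname{res}_F(x^k)$, and*
$$\tfrac47\gamma_k\operatorname{res}_F(x^{k+1})\le\|g_k\|\le\gamma_k\operatorname{res}_F(x^k),\qquad E_k\le\tfrac12\|g_k\|^2.$$
*(ii) If $\gamma_k\equiv\gamma$, then $\sum_{k\ge0}E_k\le24\gamma^2\operatorname{res}_F(x^0)^2$.*

*Proof.* It suffices to prove (i) for $k=0$, so take $\gamma_k\equiv\gamma$. Let $f:=\gamma F$, which is $\frac12$-Lipschitz. Choose $\nu_0\in N_{\mathcal X}(x^0)$ with $\|f(x^0)+\nu_0\|=g:=\gamma\operatorname{res}_F(x^0)$, and define
$$\psi_k:=f(x^k)+\nu_k,\qquad u_k:=n_k-\nu_k,\qquad e_k:=f(x^{k+1})-f(y^k),$$
$$m_k:=\langle f(x^{k+1})-f(x^k),x^{k+1}-x^k\rangle\ge0,\qquad m_k':=\langle\nu_{k+1}-\nu_k,x^{k+1}-x^k\rangle\ge0.$$
Then $\|e_k\|\le\frac12\|w_k\|$, $\psi_k=j_k-u_k-w_k$ and $\psi_{k+1}=j_k+e_k$. Expanding the squares gives
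$$\|\psi_k\|^2-\|\psi_{k+1}\|^2=2(m_k+m_k')+\|u_k+w_k\|^2-\|e_k\|^2.\tag{4}$$
The normal cone inequalities, including $\langle n_k,w_k\rangle\ge0$, yield
$$m_k'\ge\langle\nu_k,x^k-x^{k+1}\rangle\ge\langle\nu_k,w_k\rangle\ge-\langle u_k,w_k\rangle.\tag{5}$$
Therefore
$$\|\psi_k\|^2-\|\psi_{k+1}\|^2\ge\|u_k\|^2+\tfrac34\|w_k\|^2,\tag{6}$$
and in particular $\gamma\operatorname{res}_F(x^1)\le\|\psi_1\|\le g$.

Since $x^0=\Pi_{\mathcal X}(x^0+\nu_0)$, nonexpansiveness of the projection gives $\|g_0\|\le g$. It also gives $\|w_0\|\le\frac12\|g_0\|$, so $\|\psi_1\|=\|g_0+w_0+e_0\|\le\frac74\|g_0\|$. Finally,
$$\tfrac12E_0\le\langle n_0-\nu_1+w_0,w_0\rangle=\langle f(y^0)-f(x^0),w_0\rangle\le\tfrac14\|g_0\|^2.$$
This proves (i).

For (ii), summing (6) and then (4) gives
$$\sum_k\big(\|u_k\|^2+\tfrac34\|w_k\|^2\big)\le g^2,\quad\sum_k\|e_k\|^2\le\tfrac13g^2,\quad\sum_k\big(2m_k+2m_k'+\|u_k+w_k\|^2\big)\le\tfrac43g^2.\tag{7}$$
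We control $\Gamma_k$ through second differences, written $\partial^2a_k:=a_{k+1}-2a_k+a_{k-1}$. For $k\ge1$, let
$$\lambda_k:=-\partial^2x^k=u_k+w_k+e_{k-1},\qquad v_k:=\lambda_k-w_k=u_k+e_{k-1}.$$
By the normal cone inequalities and the parallelogram identity,
$$\langle\nu_{k-1},w_k\rangle\le\langle\nu_{k-1},x^{k-1}-x^{k+1}\rangle\le\langle\nu_{k+1}-\nu_{k-1},x^{k+1}-x^{k-1}\rangle=2m_k'+2m_{k-1}'+\langle\partial^2\nu_k,\lambda_k\rangle.$$
Substituting $\nu_{k+1}=\partial^2\nu_k+2\nu_k-\nu_{k-1}$ into $\Gamma_k$ and using (5), we obtain
$$\Gamma_k\le\langle\partial^2\psi_k-\partial^2f(x^k),v_k\rangle+2\langle u_k,w_k\rangle+2m_k'+2m_{k-1}'.\tag{8}$$
Now add the monotonicity inequalities between the point $x^k-v_k$ and each of $x^{k+1}$, $x^{k-1}$. This gives
$$\begin{aligned}-\langle\partial^2f(x^k),v_k\rangle&\le m_k+m_{k-1}+\langle f(x^k-v_k)-f(x^k),\lambda_k-2v_k\rangle\\&\le m_k+m_{k-1}+\|v_k\|^2+\tfrac12\|v_k\|\|\lambda_k\|.\end{aligned}\tag{9}$$
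Note that $\psi_{k+1}-\psi_k=u_k+w_k+e_k$. By (7) and the Cauchy–Schwarz inequality, the $\ell^2$ norms of the sequences $(\lambda_k)$, $(\partial^2\psi_k)$ and $(v_k)$ are at most $\sqrt3g$, $2\sqrt3g$ and $2g/\sqrt3$, respectively. Also, $2\sum_k\langle u_k,w_k\rangle\le2g^2/\sqrt3$. Thus (7)–(9) give
$$\sum_{k\ge1}\Gamma_k\le\Big(4+\tfrac43+1+\tfrac2{\sqrt3}+\tfrac83\Big)g^2\le10.2\,g^2.$$
Hence $\sum_kE_k\le(\frac12+20.4+\frac83)g^2\le24g^2$. □

The defects bound the expansion between two runs, as follows.

**Lemma 3.** *Consider runs of (3) with the same step-sizes and operators $F,\tilde F$, where $\|F-\tilde F\|\le\eta$ on $\mathcal X$. Let $D_k:=\|x^k-\tilde x^k\|$, $Y_k:=\|y^k-\tilde y^k\|$ and $A_k:=\|g_k-\tilde g_k\|$. Then*
$$D_{k+1}^2\le D_k^2-A_k^2+2\gamma_k(\eta Y_k-\mu Y_k^2)+E_k+\tilde E_k.\tag{10}$$
*If $D_0=0$, then*
$$D_k\le\eta\min\Big\{\sum_{i<k}\gamma_i,\ \frac{\sqrt2}\mu\Big\}+\Big(\sum_{i<k}(E_i+\tilde E_i)\Big)^{1/2}.\tag{11}$$

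*Proof.* Expanding the square,
$$D_{k+1}^2=D_k^2-A_k^2-2\langle j_k-\tilde j_k,y^k-\tilde y^k\rangle+\|w_k-\tilde w_k\|^2.$$
Since $\tilde y^k\in\mathcal X$, we have $\langle\nu_{k+1},\tilde y^k-y^k\rangle\le\Gamma_k$, and symmetrically for the other run. Together with strong monotonicity, this gives (10).

Because $Y_k\le D_k+A_k$, (10) implies $D_{k+1}^2\le(D_k+\gamma_k\eta)^2+E_k+\tilde E_k$. If $\mu>0$, we can instead use $2\eta Y_k\le\eta^2/\mu+\mu Y_k^2$ and $Y_k^2+A_k^2\ge D_k^2/2$ to get
$$D_{k+1}^2\le(1-\gamma_k\mu/2)D_k^2+\gamma_k\eta^2/\mu+E_k+\tilde E_k.$$
Induction on these two recursions gives (11). □

### 3.2. A computable certificate with step-size warm-up

Lemmas 2 and 3 suggest keeping the product of step-size and residual small. The following schedule does so in $O(K\log^3(2K))$ iterations.

> **Algorithm 1: Data-driven EG with warm-up.**
>
> **Initialization:** $x^0\in\mathcal X$, an integer $K\ge1$, and $I:=1+\lceil\frac12\log_2K\rceil$.
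>
> **Stage $i=I,I-1,\dots,1$:** from the current point, perform $i^2K$ iterations of (3) with $F=\hat B_s$ and step-size $2^{-i}/\kappa$.
>
> **Output:** the last iterate $x^{\rm out}$.

**Lemma 4.** *Run this schedule with an operator $F$ such that $\|F(x^\star)-\mathbb B(x^\star)\|\le b$, and let $\alpha:=b+G/\sqrt K$. Then $\operatorname{res}_F(x^{\rm out})\le16\alpha$ and $\kappa^2\sum_kE_k\le(64\alpha)^2$.*

*Proof.* Let $r_i$ be the residual after stage $i$, and $r_{I+1}:=\operatorname{res}_F(x^0)$. Since $F-\mathbb B$ is $2\kappa$-Lipschitz, $r_{I+1}\le G+b$. Applying Lemma 2 to each stage gives
$$\kappa^2\sum_kE_k\le24\sum_{i=1}^I(2^{-i}r_{i+1})^2\le8(G+b)^2.\tag{12}$$
Consider a second run with the same $F$, started at $x^\star$. Its residual never exceeds $b$, so $\|\tilde g_k\|\le\gamma_kb$ and $\kappa^2\sum_k\tilde E_k\le8b^2$. Summing (10) with $\eta=0$ yields
$$\kappa^2\sum_kA_k^2\le G^2/4+8(G+b)^2+8b^2\le(3G+4b)^2\le16K\alpha^2.$$
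Some iteration of stage $i$ therefore has $\kappa A_k\le4\alpha/i$. As $\|g_k\|\le A_k+\gamma_kb$, Lemma 2(i) gives
$$r_i\le2\alpha+7\alpha2^i/i.$$
In particular, $r_1\le16\alpha$. Moreover, $2^{-i}r_{i+1}\le2^{1-i}\alpha+14\alpha/(i+1)$ for $i<I$, and $2^{-I}r_{I+1}\le\alpha/2$. The $\ell^2$ norm of this sequence is at most
$$\Big(\tfrac2{\sqrt3}+14\sqrt{\pi^2/6-1}+\tfrac12\Big)\alpha\le13\alpha.$$
The first inequality in (12) concludes the proof. □

We can now state the main result.

**Theorem 1.** *Fix $s\ge2$, $K\ge1$ and $\delta\in(0,1)$. In each of the two cases below, with probability at least $1-\delta$, $x^{\rm out}\in\mathrm{SGNE}_\varepsilon$ for*
$$\varepsilon:=\operatorname{res}_{\hat B_s}(x^{\rm out})+b+\Lambda\beta.$$

*(i) For any $\mu\ge0$, $x^{\rm out}$ is the output of Algorithm 1 and*
$$\beta=91\Big(b+\frac G{\sqrt K}\Big)+\frac{6M}s\min\{4K,Q\}.$$
*On the same event, $\operatorname{res}_{\hat B_s}(x^{\rm out})\le16(b+G/\sqrt K)$.*

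*(ii) For $\mu>0$, $x^{\rm out}$ is the $K$th iterate of (3) with $F=\hat B_s$ and any constant $\gamma\le1/(2\kappa)$, and*
$$\beta=\frac{2QM}s+(G+4QM)e^{-\gamma\mu K/4}.$$

*Proof.* (i) Let $\zeta:=\hat B_s(x^\star)-\mathbb B(x^\star)$, and let $\bar\zeta$ be its projection onto the centred ball of radius $b$. For the analysis only, let $A(\mathcal D_s)$ be the output of the schedule with the shifted operator $F:=\hat B_s-(\zeta-\bar\zeta)$. Lemma 4 applies to this operator for every dataset.

The map $\zeta\mapsto\zeta-\bar\zeta$ is nonexpansive, so neighbours give operators that differ by at most $\eta=4M/s$ on $\mathcal X$. Also, $\kappa\sum_k\gamma_k\le K\sum_ii^22^{-i}\le6K$. By (11) and Lemma 4,
$$\kappa\|A(\mathcal D_s)-A(\mathcal D_s')\|\le\frac{4M}s\min\{6K,\sqrt2Q\}+64\sqrt2\,\alpha\le\beta.$$
Apply both parts of Lemma 1 with $\Phi=O-\mathbb B$. With probability at least $1-\delta$, we have $\|\zeta\|\le b$ and $\|(\hat B_s-\mathbb B)(A(\mathcal D_s))\|\le b+\Lambda\beta$. On this event $F=\hat B_s$ and $A(\mathcal D_s)=x^{\rm out}$, which proves both claims.

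(ii) Let $\hat x$ be the unique point with $\operatorname{res}_{\hat B_s}(\hat x)=0$. By strong monotonicity, $\|\hat x-x^\star\|\le2M/\mu$, and replacing one sample moves $\hat x$ by at most $2M/(\mu s)$.

Apply (10) with the second run constant at $\hat x$. Then $\tilde E_k=0$ and $E_k\le A_k^2/2$, so $D_{k+1}^2\le(1-\gamma\mu/2)D_k^2$. Hence
$$\kappa\|x^K-\hat x\|\le(G/2+2QM)e^{-\gamma\mu K/4}.$$
By the triangle inequality, Lemma 1(ii) applies with the stated $\beta$. □

Part (ii) uses standard ingredients and gives a consistent certificate for the strongly monotone, constant-step case. Part (i) is where Lemma 2(ii) is needed, and it yields the rate (1).

**Corollary 1.** *Run Algorithm 1 with $K=\lceil(Gs/M)^{2/3}\rceil$ if the first term in (1) is the smaller one, and with $K=\lceil sG^2/M^2\rceil$ otherwise. There is a universal constant $C$ such that, with probability at least $1-\delta$,*
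$$\operatorname{res}_{\mathbb B}(x^{\rm out})\le\varepsilon\le C\Lambda\sqrt L\,\varepsilon^\star.$$

*Proof.* For the first choice, $G/\sqrt K$, $MK/(2s)$ and $M/\sqrt s$ are all at most $(G^2M/s)^{1/3}$. For the second, $G/\sqrt K\le M/\sqrt s$. Substitute into Theorem 1(i). □

Since $\Lambda\le6/\sqrt\delta$, no logarithm of $s$ appears at fixed confidence.

## 4. Worst-case examples

Every monotone Lipschitz oracle is the pseudogradient of a game with scalar strategies and convex costs $f_i=\int_0^{x_i}O_i(r,x_{-i},\xi)\,dr$. We therefore specify the examples through their oracles, with $\mathcal X=\mathbb R^n$. Making the iterates memorize the dataset is an idea from lower bounds in stochastic convex optimization (Feldman, 2016; Amir et al., 2021). Slow rotations were used against EG by Golowich et al. (2020).

**Theorem 2.** *There are universal $c,s_0>0$ with the following property. Let $s\ge s_0$, $0\le\mu\le\kappa/2$ and $M\le G\le M\sqrt s$. There is a game in dimension $50s^2+3$, satisfying the standing assumptions, such that with probability at least $0.99$ the iterates of (3) with $F=\hat B_s$ satisfy*
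$$\|\mathbb B(x^k)\|\ge c\,\varepsilon^\star$$
*simultaneously for all $k$ and all sequences of step-sizes in $(0,1/\kappa]$.*

*Proof.* Rescale $x$ so that $\kappa=1$. Let $m=50s^2$, and let $\xi$ be uniform on the $2m$ signed coordinate vectors of $\mathbb R^m$. Write $\operatorname{sat}(r):=\min\{r_+,M\}$. For $x=(v,z,t)\in\mathbb C\times\mathbb R^m\times\mathbb R$, define
$$O(x,\xi)=\mu x+\Big(\mathrm i\omega v,\,-\frac M4\xi,\,-\frac M{4s}\Big)+\frac14\operatorname{sat}(t-\langle\xi,z\rangle)\,(0,-\xi,1),\tag{13}$$
with $\omega=\frac12(M/(Gs))^{1/3}$ and $x^0=(G/8,0,0)$.

The last term is the $\frac12$-Lipschitz gradient of a convex function, and the sample-dependent terms have total norm at most $M$. Thus Standing Assumption 1 holds. There is an equilibrium $(0,0,t^\star)$ with $0\le t^\star\le M/s$, so Standing Assumption 2 holds too.

With probability at least $1-s^2/(2m)=0.99$, the samples occupy distinct coordinates. On this event, at any point with $z=t\sum_r\xi^{(r)}$, the last term of (13) vanishes for every observed sample. By induction, all iterates and half-steps have this form, and $t$ follows scalar EG for the operator $\mu t-M/(4s)$.

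Let $T:=\sum_{i<k}\gamma_i$. If $\mu=0$, then $t_k=MT/(4s)$. Otherwise, $t_k=\frac M{4s\mu}\big(1-\prod_{i<k}(1-\gamma_i\mu+\gamma_i^2\mu^2)\big)$, where the product is at most $e^{-\mu T/2}$. In both cases,
$$t_k\ge\frac M{12s}\min\{T,Q\}.\tag{14}$$
At such a point, $\mathbb B^z=(\mu t+\operatorname{sat}(2t)/(8m))\sum_r\xi^{(r)}$. Moreover, $\langle\xi,z\rangle\le0$ with probability at least $\frac12$. Hence
$$\|\mathbb B^z(x^k)\|\ge\mu t_k\sqrt s,\qquad\mathbb B^t(x^k)\ge\tfrac18\operatorname{sat}(t_k)-\frac M{4s}.\tag{15}$$
Each step multiplies $v$ by a number with real part at least $1-\gamma_i\mu-\gamma_i^2\omega^2$. Therefore
$$|\mathbb B^v(x^k)|\ge\frac{\omega G}8\Big(1-\mu T-\omega^2\sum_{i<k}\gamma_i^2\Big).\tag{16}$$

Set $T_0:=\min\{(Gs/M)^{2/3},Q\}\le s$. There are three cases.

- If $T\le T_0/4$, then (16) is at least $\frac1{32}(G^2M/s)^{1/3}$.
- If $T>T_0/4$ and $T_0\ge\sqrt s$, then (14)–(15) give $\mathbb B^t\ge MT_0/(768s)\ge\varepsilon^\star/1536$ for large $s$.
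- If $T>T_0/4$ and $T_0<\sqrt s$, then $T_0=Q$ and $\|\mathbb B^z\|\ge M/(48\sqrt s)\ge\varepsilon^\star/96$. □

The event in Theorem 2 does not depend on the step-sizes, so the bound covers data-dependent step-sizes and stopping times. It bounds the true residual, and hence applies to any valid certificate. The next result, proved in Appendix A, shows that varying the step-size is necessary.

**Theorem 3.** *There are universal $c,s_0>0$ with the following property. For $s\ge s_0$ and $\gamma\in(0,1]$, there is a game satisfying the standing assumptions with $\kappa=M=1$, $\mu=0$ and $G=3$ such that, with probability at least $0.99$, all iterates of data-driven EG with constant step-size $\gamma$ satisfy*
$$\|\mathbb B(x^k)\|\ge c\,\max\{s^{-3/11},\gamma^{3/2}\}/\ln s.$$

Thus the usual choice $\gamma=1/(2\kappa)$ can leave a residual of order $1/\ln s$ at every iteration, whereas the same step-size reached through a warm-up gives $O(s^{-1/3})$.

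**Remark 2.** These lower bounds concern the iteration (3), not all algorithms. Recursive regularization with fresh samples reaches $s^{-1/2}$ up to logarithmic factors (Chen & Luo, 2024; Lee & Kim, 2026).

Theorem 1(ii) also gives this rate if the operator is modified. Apply it to $O+\lambda(\cdot-x^0)$ with $\lambda=\kappa\sqrt{M/(Gs)}$. By monotonicity, the regularized equilibrium lies within $\|x^0-x^\star\|$ of $x^0$. By Lemma 1(i), its empirical counterpart lies within $b/\lambda$ of it with probability at least $1-\delta/8$. As $K\to\infty$, the regularization thus adds at most $\lambda\|x^0-x^\star\|+b$ to the radius, for a total of $O(\sqrt{GM/s})$ at fixed confidence.

## 5. Conclusion

Bounding the total expansion of projected EG by its initial residual leads to a finite-sample certificate for monotone games with hard constraints. At fixed confidence and in the range of Theorem 2, (1) is the best dimension-free accuracy that EG can guarantee, up to constants. A warm-up attains it, while constant step-sizes do not in merely monotone games. We have not optimized the constants or the dependence on $\delta$. Since the examples have dimension growing with $s$, sharper certificates are possible in fixed dimension.

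## Appendix A. On constant step-sizes

We prove Theorem 3. If $\gamma\le s^{-2/11}$, use (13) with $\mu=0$ and $\omega=s^{-3/11}$. The claim follows from (16) when $\gamma k\le s^{8/11}/2$, and from (14)–(15) otherwise.

Now let $\gamma>s^{-2/11}$. We build a game in which EG amplifies a coordinate that identifies the dataset. Universal constants are fixed in this order: $C_1$ large, $a$ small, $C_2$ large, $s_0$ large.

**The amplifier.** Let $\mathcal S$ be the family of $s$-element subsets of $\{1,\dots,m\}$, and let $w=(p,q)\in\mathbb R^{\mathcal S}\times\mathbb R^{\mathcal S}$. Fix a smooth radial cutoff $0\le\chi\le1$, equal to $1$ for $\|w\|\le1$ and $0$ for $\|w\|\ge2$. Set
$$\Psi(w)=\tfrac12\chi\|p\|^2\|q\|^2+4\|q\|^2+C_1(\|w\|-\tfrac12)_+^2,\qquad W(w)=\chi\cdot(-q,p).$$
Both $\nabla\Psi$ and $W$ have dimension-free Lipschitz constants. For almost every $w$, all directions $\dot w=(\dot p,\dot q)$ and all $|\phi|\le1$,
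$$\langle(\nabla^2\Psi+\phi DW)\dot w,\dot w\rangle\ge\tfrac14\langle W,\dot w\rangle^2.\tag{17}$$
Indeed, for $\|w\|<1$, $DW$ is skew. With $X=\|q\|\|\dot p\|$ and $Y=\|p\|\|\dot q\|$, the left side is at least $X^2-4XY+9Y^2\ge(X+Y)^2/4$. For $\|w\|\ge1$, the last term of $\Psi$ has Hessian at least $C_1$ times the identity, which dominates all other terms when $C_1$ is large.

**The clock.** Let $\ell=\lceil C_2\sqrt{\ln s}/\gamma\rceil$ and $\zeta=\theta^2-\mathrm i\theta$. Both $1-\zeta$ and $1-\zeta+\zeta^2$ have argument $\theta+O(\theta^3)$. Choose $\theta=\pi/\ell+O(\ell^{-3})$ so that the second argument is exactly $\pi/\ell$. Then
$$\lambda:=|1-\zeta+\zeta^2|=1-\tfrac32\theta^2+O(\theta^4).$$
A variable $u\in\mathbb C$, started at $\frac12$, has oracle $O^u=\zeta u/\gamma$. The function $\phi(u):=\min\{|u|,1\}\cos(\ell\arg u)$ is $\ell$-Lipschitz. Let $\varphi_k:=|u^k|=\lambda^k/2$. Then $\phi=(-1)^k\varphi_k$ at iterate $k$, and $\phi=-(-1)^k\lambda'\varphi_k$ at the following half-step, where $\lambda'=1+O(\theta^2)$.

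**The game.** Keep the $(z,t)$ block of (13), with $\mu$ there replaced by $\mu_0:=s^{-2}$. For $S\in\mathcal S$, let
$$H_S(z):=\Big(\min_{j\in S}|z_j|-\max_{j\notin S}|z_j|\Big)_+.$$
At most one component is nonzero at any point, so $H$ is $2$-Lipschitz. Let $P_\xi$ retain the coordinates $S$ that do not contain the index of $\xi$, and let $\Pi$ project onto the unit ball. With $\rho:=\theta/(\ell\sqrt\gamma)\asymp\gamma^{3/2}/\ln s$ and a parameter $\eta\in[0,\mu_0]$, set $w^0=0$ and
$$O^w=a\rho\,[\nabla\Psi+\phi(u)W](w/\rho)+\big(\mu_0p-\eta\rho H(z)+\tfrac14\Pi(P_\xi p),\,0\big).$$

To check monotonicity, note that by (17) the clock and the first term of $O^w$ contribute at least
$$\frac{\theta^2}\gamma|\dot u|^2+\frac a4\langle W,\dot w\rangle^2-a\rho\ell\,|\dot u|\,|\langle W,\dot w\rangle|\ge0$$
to the quadratic form of the Jacobian. The coupling through $H$ is dominated by $\mu_0(\|\dot z\|^2+\|\dot p\|^2)$, and the remaining terms are monotone.

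The diagonal blocks are $0.6$-Lipschitz and the couplings tend to zero as $s$ grows, so $\kappa=1$ is valid. The sample-dependent terms have norm at most $1$. There is an equilibrium with $u=0$, $w=0$, $z=0$ and $0\le t\le1/s$, so $G=3$ is valid.

**The trajectory.** Suppose that the samples have distinct indices, forming a set $S$, and let $e_S$ be the corresponding basis vector. Along the run, $H(z)=te_S$ and $P_{\xi^{(r)}}e_S=0$. Hence $w^k=\rho(p_ke_S,q_ke_S)$, where the scalars $p_k,q_k$ are continuous in $\eta$ and the same for all such datasets.

Put $\tau=a\gamma$, $\iota=\gamma\mu_0$ and $k_1=\lceil s/\gamma\rceil$. For large $s$, we have $\theta^2,\iota=o(\tau^2)$, $k_1\iota\le2/s$ and $\ell^2\le k_1$. Bars will denote half-steps. For $k\le k_1$, the inputs $d_k=\gamma\eta t_k$ and $\bar d_k=\gamma\eta\bar t_k$ satisfy $0\le d_k\le\bar d_k\le\iota$.

Write $q_k=-(-1)^k\tau\varphi_k\sigma_k$ and $e_k:=\sigma_k-(\frac12+6\tau)p_k$. We claim that, as long as $k<k_1$ and $p_0,\dots,p_k\le\frac18$, we have $|e_{k+1}|\le p_{k+1}$ and
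$$(1+\tfrac14\tau^2\varphi_k^2-2\iota)p_k+(1-\iota)\bar d_k\le p_{k+1}\le(1+4\tau^2\varphi_k^2)p_k+\bar d_k.\tag{18}$$
Initially $e_0=p_0=0$. Assume $|e_k|\le p_k$, and drop the index $k$. On the ball of radius $\frac12$, $\nabla\Psi=(q^2p,(8+p^2)q)$ and $W=(-q,p)$. The half-step gives $\bar q=-(-1)^k\tau\varphi\bar\sigma$, with
$$\bar p=p+d+O(\tau^2)p\in[0,\tfrac14],\qquad\bar\sigma=(1-\tau(8+p^2))\sigma+p\in[p/2,3p].$$
This point is still in that ball, so the full step gives
$$p_{k+1}=p+\tau^2\varphi^2(\lambda'\bar\sigma-\tau\bar\sigma^2\bar p)-\iota\bar p+\bar d,\qquad\lambda\sigma_{k+1}=-\sigma+\tau(8+\bar p^2)\bar\sigma+\lambda'\bar p.$$
The first identity implies (18). The two together give
$$e_{k+1}=-(1-8\tau)e+\tau\bar p^2\bar\sigma+d-(\tfrac12+6\tau)\bar d+O(\tau^2)(p+\bar d),$$
with an absolute implied constant. For small $a$, it follows that $|e_{k+1}|\le(1-6\tau)p+\frac34\bar d\le p_{k+1}$. This proves the claim.

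If $\eta=0$, all $p_k$ vanish. If $\eta=\mu_0$, then $p_1\ge s^{-4}$. For $k\le\ell^2$, $\varphi_k$ is bounded below by an absolute constant. If $p_k$ never exceeded $\frac18$ in this range, (18) would give
$$p_{\ell^2}\ge s^{-4}\exp(c'a^2C_2^2\ln s)$$
for an absolute $c'>0$, a contradiction for large $C_2$. By continuity, we can fix $\eta$, independently of the data, so that $\max_{k\le k_1}p_k=\frac18$. Let $k^*$ attain this maximum.

**The residual.** Every $k$ falls into one of three cases.

- If $k>k_1$, then (14)–(15) give $\mathbb B^t\ge\frac1{96}-\frac1{4s}$.
- If $4\tau^2\sum_{j\ge k}\varphi_j^2>\frac12$, then $\varphi_k^2>(1-\lambda^2)/(8\tau^2)$. Hence $|\mathbb B^u|\ge\theta\varphi_k/\gamma$ is at least a constant times $\theta^2/\gamma^2\asymp1/\ln s$.
- Otherwise, (18) gives $\frac18\le\sqrt{\mathrm e}\,(p_k+2/s)$ if $k\le k^*$, and $p_k\ge(1-4/s)/8$ if $k>k^*$. Thus $p_k\ge\frac1{32}$. The coordinate $p_S$ of $\mathbb B(x^k)$ equals
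$$\rho\Big[a\big(q_k^2p_k-\phi(u^k)q_k\big)+\mu_0p_k-\eta t_k+\tfrac14(1-s/m)p_k\Big]\ge\rho\,(p_k/5-s^{-2}).$$

In each case, the residual is at least a universal constant times $\gamma^{3/2}/\ln s$. Since $\gamma^{3/2}>s^{-3/11}$, Theorem 3 follows. □
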